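# How sampling reveals an Ornstein isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ornstein and Weiss showed that the law of an unknown Bernoulli process can be guessed, in the $\bar d$-metric, from a growing sample. We show that on a finite alphabet one can also produce finite codes that converge in probability to an isomorphism between the process and an i.i.d. process, and to its inverse. The limit depends only on the law, and the encoders can be fixed in advance. For each $0<\varepsilon<1/2$, a second scheme works for every aperiodic ergodic process on the alphabet. Its codes converge to an isomorphism with the product of an i.i.d. process and a binary process in which ones have density less than $\varepsilon$. For Bernoulli processes with values in a complete separable metric space, we obtain convergent codes that generate the process from i.i.d. noise. The main tool is a form of the theorems of Sinai, Ornstein and Austin in which the coding varies continuously with the process. Time is discrete throughout.

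## 1. Statements of results

**1.1. Introduction.** The main theorem of Ornstein and Weiss [15] gives a scheme that turns observations $\xi_1,\dots,\xi_n$ of a stationary process $X$ into a guess for its law. If $X$ is a B-process, the guesses converge to $X$ in $\bar d$ with probability 1.

By Ornstein's theorem [13], such a process is an i.i.d. process seen through an invertible code. A good guess for the law does not by itself supply that code, since isomorphisms chosen for two nearby laws may be unrelated. We show that the code can be guessed too. In this form the problem also has a solution for all aperiodic ergodic processes on a finite alphabet, once a sparse remainder is allowed.

**1.2. Codes and B-processes.** All processes are stationary and indexed by $\mathbb Z$, and $T$ is the shift. A *code* is a Borel map $f:A^{\mathbb Z}\to B$. It turns a process $X$ into the process $f[X]=(f(T^jX))_j$. For finite alphabets, a code is *finite* if it depends on finitely many coordinates, and $\bar d(X,Y)$ is the minimum of $\Pr(X_0\ne Y_0)$ over stationary couplings.

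A *B-process* is one with the law of a coding of an i.i.d. process. This agrees with the definitions in [15], by [13]. A finite-valued ergodic process is *aperiodic* if its law has no atoms. Entropy is denoted by $h$, and logarithms are natural.

**1.3. Guessing the isomorphism.** When a code is built from a sample, probabilities involving that code are computed with the sample held fixed.

**Theorem 1.** *Let $A$ be finite. There are finite codes $e_n:A^{\mathbb Z}\to A$, and a scheme assigning to each $(\xi_1,\dots,\xi_n)\in A^n$ a probability vector $p_n$ on $A$ and a finite code $d_n:A^{\mathbb Z}\to A$, with the following property. For every $A$-valued B-process $X$ there are a probability vector $p$ and codes $e,d$, depending only on the law of $X$, such that:*

(i) *$Z=e[X]$ is i.i.d. with marginal $p$, and $d[Z]=X$ almost surely;*

(ii) *$\Pr(e_n(X)\ne e(X))\to0$;*

(iii) *for almost every sample, $p_n\to p$ and $\Pr(d_n(Z)\neq d(Z))\to0$;*

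(iv) *for almost every sample, $\bar d(d_n[Z^{(n)}],X)\to0$, where $Z^{(n)}$ is i.i.d. with marginal $p_n$.*

Part (iv) alone is the conclusion of Ornstein and Weiss. The other parts say that the machines producing the guesses converge, that their limit is invertible, and that one sequence of finite codes approximates the inverse for all B-processes at once. Two observers with independent samples arrive at the same isomorphism.

**1.4. The non-B case.** No scheme guesses every ergodic law in $\bar d$ [15]. On the other hand, Austin [1] proved that every ergodic process splits into an i.i.d. part and a part of small entropy. Such a splitting can be guessed.

**Theorem 2.** *Let $A$ be finite and $0<\varepsilon<1/2$. There are finite codes $e_n:A^{\mathbb Z}\to A\times\{0,1\}$, and a scheme producing from the sample probability vectors $p_n$ on $A$ and finite codes $d_n:(A\times\{0,1\})^{\mathbb Z}\to A$, with the following property. For every aperiodic ergodic $A$-valued process $X$ there are $p,e,d$, depending only on its law, such that $(Z,W)=e[X]$ satisfies:*

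- *$Z$ is i.i.d. with marginal $p$ and is independent of $W$;*
- *$\Pr(W_0=1)<\varepsilon$, and $d[Z,W]=X$ almost surely;*
- *(ii)–(iv) hold with $(Z,W)$ in place of $Z$ and $(Z^{(n)},W)$ in place of $Z^{(n)}$, where $Z^{(n)}$ is independent of $W$.*

The law of $W$ cannot in general be guessed in $\bar d$, and $W$ cannot be required to have zero entropy (Section 6). If we give up invertibility, no remainder is needed, and we get a universal form of Sinai's theorem [16].

**Theorem 3.** *Let $A$ be finite. There are finite codes $e_n:A^{\mathbb Z}\to A$ such that, for every ergodic $A$-valued process $X$, $e_n(X)$ converges in probability to $e(X)$, where $e[X]$ is i.i.d. with entropy $h(X)$.*

**1.5. General state spaces.** Let $K=\{0,1\}^{\mathbb N}$. A finite code on $K^{\mathbb Z}$ reads finitely many digits of finitely many coordinates.

**Theorem 4.** *Let $M$ be a complete separable metric space, and let $Z$ be a $K$-valued i.i.d. process of entropy $h_0\in(0,\infty]$.*

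(a) *There is a scheme producing finite codes $d_n:K^{\mathbb Z}\to M$ with the following property. For every $M$-valued B-process $X$ with $h(X)\le h_0$ there is a code $d$, depending only on its law, such that $d[Z]$ has the law of $X$ and, for almost every sample, $d_n(Z)\to d(Z)$ in probability.*

(b) *For the B-processes with $h(X)=h_0$ there is such a scheme in which $d$ is an isomorphism.*

With $h_0=\infty$, part (a) covers all $M$-valued B-processes. Since $(d_n[Z],d[Z])$ is a stationary coupling, it contains Theorem 1 of [15] for these state spaces.

**1.6. A continuous form of the isomorphism theorem.** Our schemes rest on the following fact.

**Theorem 5.** *In each of Theorems 1–3, the codes $e$ can be chosen so that the joint law of $(X,e[X])$ is continuous on the class in question. Precisely, the joint laws converge weakly whenever the laws of $X$ converge weakly and in entropy, and in particular whenever they converge in $\bar d$.*

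Given this, a scheme has three steps. It estimates the block probabilities and the entropy. It takes the joint law attached to a process with nearly those statistics. Finally it reads a finite code off that joint law, while preventing unreliable long-range corrections from changing many symbols.

**1.7. Earlier work.** Later work on the theorem of [15] includes admissible block lengths [10], rates for restricted classes [4], and estimation of optimal joinings [12]. These results estimate laws rather than codes. Section 1.9 of [15] points out that $\bar d$-close B-processes of equal entropy are joined by an isomorphism that changes few symbols. That isomorphism depends on the unknown law and is not produced by the scheme.

The closest work on universal codes that I know is by Kieffer and Rahe [8]. They select one measurable partition having a prescribed property under every ergodic measure. Here we need a continuous selection and approximation by finite codes. Harvey, Holroyd, Peres and Romik [7] construct a finitary factor map that is universal over i.i.d. sources of full support, with an entropy gap. Approximately fair bits are extracted from ergodic sources in [18, 5], and causal encoder–decoder pairs are trained from data in [19].

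Several methods below are borrowed. The relative theory is Thouvenot's [17]. Finding isomorphisms inside a space of joinings is the method of Burton and Rothstein; see [3]. The lemmas of Section 2 are versions of standard tools from these theories, proved in the forms we need. Successive approximate selections come from Michael [11]. Cutting and pasting as a substitute for convex combination is familiar from selection theorems for decomposable sets [2].

## 2. Two lemmas on entropy

From now on an alphabet is a finite set, $K$, or a finite product of these. For $a\in K$, let $a^k$ be $a$ with all digits after the $k$th set to 0. In a finite alphabet put $a^k=a$, and truncate products coordinatewise. Put
$$|a-b|=\sum_{k\ge1}2^{-k}\,1[a^k\ne b^k],\qquad |f-g|_\mu=\int|f-g|\,d\mu .$$
A code is finite if it is locally constant and its values satisfy $b=b^k$ for some $k$. There are countably many finite codes, and they are dense for $|\cdot|_\mu$.

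We have $h(X)=\sup_kh(X^k)$. An ergodic process is called aperiodic if some $X^k$ is; positive entropy implies this. The process $W$ is always finite-valued, with alphabet $C$, and may be constant.

If $V$ has law $\mu$, let $\mu^f$ be the law of $(V,f[V])$. We metrize weak convergence by
$$\varrho(\lambda,\lambda')=\sum_k(k2^k)^{-1}\|\lambda_k-\lambda'_k\|_{TV},$$
where in this formula $\lambda_k$ is the law of $k$ consecutive letters, each truncated at $k$. This metric is convex, and for a stationary triple $(V,Y,Y')$,
$$\varrho\big(\mathrm{law}(V,Y),\mathrm{law}(V,Y')\big)\le E|Y_0-Y_0'|. \tag{2.1}$$

Laws converge *finely* if they converge weakly and the entropy of each truncation converges. The fine topology is separable and metrizable. For finite-valued processes,
$$h(X|Y)=h(X,Y)-h(Y)=\inf_n \tfrac1nH(X_1,\dots,X_n\mid Y_1,\dots,Y_n)$$
is affine and weakly upper semicontinuous in the joint law. This has two consequences.

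**(F1)** Fine convergence of $(X,Y)$ implies fine convergence of $Y$. Indeed, for each truncation, $h(Y)$ and $h(X|Y)$ are upper semicontinuous and their sum converges.

**(F2)** Suppose that finite-valued pairs converge weakly to $(X,Y)$, their first components converge finely, and $h(Y|X)=0$. Then the pairs converge finely, since joint entropy is at least the entropy of the first component.

For laws $\nu,\nu'$ of $(Y,W)$ and $(Y',W)$ with the same $W$-marginal, let $\bar d_W(\nu,\nu')$ be the minimum of $E|Y_0-Y'_0|$ over stationary triples with these marginals.

A *simulator* is a finite code $\psi:(Q\times C)^{\mathbb Z}\to B$, where $Q=\{1,\dots,q\}$ for some $q$. Define
$$\beta_\psi(\nu)=\min E|Y_0-\psi(U,W)|,\qquad \beta(\nu)=\inf_\psi\beta_\psi(\nu).$$
The minimum is over stationary triples in which $(Y,W)$ has law $\nu$ and $U$ is i.i.d., uniform on $Q$ and independent of $W$. Gluing two such triples conditionally independently over $(U,W)$ gives
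$$\bar d_W(\nu,\nu')\le\beta_\psi(\nu)+\beta_\psi(\nu'). \tag{2.2}$$
If $Y$ is a coding of $(Z,W)$, with $Z$ i.i.d. and independent of $W$, then $\beta(\nu)=0$. To see this, generate each $Z_j$ from a sequence of fair bits and approximate by a finite code.

**Lemma 2.1.** *Each $\beta_\psi$, and hence $\beta$, is finely upper semicontinuous.*

*Proof.* 1. Replacing $Y$ by $Y^k$ changes $\beta_\psi$ by at most $2^{-k}$, so we may assume that $Y$ is finite-valued. Let $\nu_n\to\nu$ finely, and let $\lambda$ be the law of an optimal triple for $\nu$.

2. Take $(Y,W)$ with law $\nu_n$, and cut time into $k$-blocks with an independent uniform phase. Fill the blocks with $U$-words, conditionally independently, using the conditional law under $\lambda$ of a $U$-word given the $(Y,W)$-word on the same block. Use any fixed law where this is undefined.

As $n\to\infty$, the conditional entropy rate of $U$ given $Y$, $W$ and the phase tends to
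$$\tfrac1kH_\lambda\big(U_1,\dots,U_k\mid (Y_j,W_j)_{1\le j\le k}\big)\ \ge\ h_\lambda(U|Y,W).$$
If $n\to\infty$ and then $k\to\infty$, the laws of the triples tend weakly to $\lambda$. Letting $k$ grow slowly with $n$, we obtain extensions $\lambda_n$ of $\nu_n$ with $\lambda_n\to\lambda$ weakly and $\liminf h(\lambda_n)\ge h(\lambda)$. The convergence is therefore fine. By (F1), $h_{\lambda_n}(U|W)\to\log q$.

3. We use sequential coupling, as in [13, 9]. Under $\lambda_n$, let $\pi_j$ be the law of $U_j$ given $W$ and $(U_i)_{i<j}$. Using fresh randomness at each $j$, draw $U'_j$ given $U_j$ from a maximal coupling of $\pi_j$ with the uniform law. Given $W$ and $(U_i,U_i')_{i<j}$, the letter $U'_j$ is uniform. Hence $U'$ is i.i.d. and independent of $W$. Since $E\,H(\pi_0)=h_{\lambda_n}(U|W)$, Pinsker's inequality gives
$$\Pr(U_0\ne U_0')\le\sqrt{\big(\log q-h_{\lambda_n}(U|W)\big)/2}\ \to0 .$$
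If $\psi$ reads $L$ coordinates, then
$$\beta_\psi(\nu_n)\le E_{\lambda_n}|Y_0-\psi(U,W)|+L\Pr(U_0\ne U'_0)\to\beta_\psi(\nu).\qquad\square$$

**Lemma 2.2.** *Let $\lambda$ be the law of a stationary triple $(X,W,Y)$, where $V=(X,W)$ is ergodic and aperiodic with law $\mu$. There are finite codes $g_n$ with $\mu^{g_n}\to\lambda$ weakly. If $(Y,W)$ is ergodic and $h(Y,W)\le h(V)$, they can be chosen so that also $(g_n[V],W)\to(Y,W)$ finely.*

*Proof.* 1. Suppose first that the alphabets are finite. For each $V$-word $v$ of length $n$ and positive probability, choose independently a $Y$-word $G(v)$ with law $\lambda(\cdot|v)$. For a fixed word $a$ in the joint alphabet, consider
$$\sum_v\mu(v)\cdot\big(\text{frequency of $a$ in }(v,G(v))\big). \tag{2.3}$$
Its mean is $\lambda(a)$. Its variance is at most $\max_v\mu(v)$, which tends to 0.

Now let $(Y,W)$ be ergodic, and put $\Delta=(h(V)-h(Y,W))_+$. Write $w$ for the $W$-part of $v$. The conditional entropy of $v$ given $(G(v),w)$ is
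$$H_n(G)=\sum_v\mu(v)\log\frac{m(v)}{\mu(v)},$$
where $m(v)$ is the mass of the words having the same $W$-part and the same image as $v$. Given $G(v)=y$, the mean of $m(v)$ is at most $\mu(v)+\lambda(y,w)$. Jensen's inequality and the $L^1$ Shannon–McMillan theorem, applied to $V$ and to $(Y,W)$, give
$$E\,H_n(G)\le\sum_{v,y}\lambda(v,y)\log\Big(1+\frac{\lambda(y,w)}{\mu(v)}\Big)\le n\Delta+o(n).$$
Since $H_n(G)\ge0$, this bound survives conditioning on events of probability tending to 1. We can thus fix $G$ for each $n$ so that (2.3) tends to $\lambda(a)$ for every $a$ and, in the ergodic case, $H_n(G)\le n\Delta+o(n)$.

2. The strong Rokhlin lemma gives a tower of height $n$ and measure at least $1-1/n$ whose base $F$ is independent of $(V_0,\dots,V_{n-1})$. Define $g$ by writing $G(v)$ along each column with name $v$, and a fixed letter off the tower. Then $\mu^g\to\lambda$ as $n\to\infty$.

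To recover $V$ from $(g[V],W)$, it suffices to specify the visits to $F$, the column name at each visit, and the letters off the tower. In the ergodic case, therefore,
$$h(V\mid g[V],W)\le H(1_F)+\mu(F)H_n(G)+O(1/n)\le\Delta+o(1).$$
Thus $h(g[V],W)\ge\min\{h(V),h(Y,W)\}-o(1)$. By (2.1) and Fano's inequality, we may replace $g$ by a finite code.

3. For general alphabets, fix $k$ and apply this to $(X^l,W,Y^k)$, with $l\to\infty$ and errors tending to 0. We get finite codes with $(V,g[V])\to(V,Y^k)$ weakly. Under the additional hypothesis, $\lim_lh(X^l,W)\ge h(Y^k,W)$, so $(g[V],W)\to(Y^k,W)$ finely, by upper semicontinuity and (F1). Since $(Y^k,W)\to(Y,W)$ finely, a diagonal sequence completes the proof. $\square$

## 3. Continuous families of codes

Let $\Theta$ be a separable metric space. Let $\mu_\theta$, $\theta\in\Theta$, be a finely continuous family of ergodic aperiodic laws of a process $V$. A family of codes $f_\theta$ into $B$ is *continuous* if $\theta\mapsto\mu_\theta^{f_\theta}$ is weakly continuous.

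Let $\mathcal J$ be the space of pairs $(\theta,\lambda)$, where $\lambda$ is a stationary law of $(V,Y)$ with first marginal $\mu_\theta$. We use the weak topology in $\lambda$. The *fibre* of $\mathcal U\subset\mathcal J$ at $\theta$ is $\mathcal U_\theta=\{\lambda:(\theta,\lambda)\in\mathcal U\}$. Three observations will be used repeatedly.

**(C1)** For a continuous family, $(\theta,\lambda)\mapsto E_\lambda|Y_0-f_\theta(V)|$ is continuous on $\mathcal J$. Indeed, $|f_\theta-g|_{\mu_\theta}$ is continuous for finite $g$. So a finite code that approximates $f_{\theta_0}$ also approximates $f_\theta$ for nearby $\theta$.

**(C2)** Suppose $\lambda_\theta$ is weakly continuous and $\mathcal U$ is a neighbourhood in $\mathcal J$ of every $(\theta,\lambda_\theta)$. Then there is a continuous $r>0$ such that $\mathcal U$ contains every $(\theta,\lambda)\in\mathcal J$ with $\varrho(\lambda,\lambda_\theta)\le r(\theta)$. Take half the distance to the complement of $\mathcal U$, capped at 1.

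**(C3)** Suppose each $\theta_0$ has a neighbourhood and a $\delta_0>0$ such that some property of $(\theta,\delta)$ holds there for all $0<\delta\le\delta_0$. Then it holds at $(\theta,\delta(\theta))$ for some continuous $\delta>0$. Average the numbers $\delta_0$ with a locally finite partition of unity.

An average of laws $\mu^g$ is usually not of the form $\mu^f$. The next lemma replaces the average by a code that switches slowly among the codes $g$, using a clock read from $V$. We write $S_N\phi=N^{-1}\sum_{0\le j<N}\phi\circ T^j$.

**Lemma 3.1.** *Let $\mathcal U\subset\mathcal J$ be open with convex fibres. Suppose each $\mathcal U_\theta$ contains $\mu_\theta^g$ for some finite code $g$. Then there is a continuous family with $\mu_\theta^{f_\theta}\in\mathcal U_\theta$ for all $\theta$.*

*Proof.* 1. Enumerate the finite codes as $g_1,g_2,\dots$. The open sets $\{\theta:\mu_\theta^{g_i}\in\mathcal U_\theta\}$ cover $\Theta$. Let $(t_i)$ be a locally finite partition of unity subordinate to them, and put
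$$\lambda_\theta=\sum_it_i(\theta)\,\mu_\theta^{g_i}\in\mathcal U_\theta .$$
Take $r$ from (C2). It suffices to obtain $\varrho(\mu_\theta^{f_\theta},\lambda_\theta)\le r(\theta)$.

2. Let $\phi$ be a continuous injection of the sequence space of $V$ into $[0,1]$. For real $s\ge2$ define
$$m_s(x)=\min_{j\in\mathbb Z}\big\{\phi(T^jx)+(|j|-s)_+\big\}.$$
Only $|j|\le s+1$ matter. So $m_s(x)$ is jointly continuous, and each level set of $m_s$ is finite. Since $\mu_\theta$ has no atoms,
$$u_{\theta,s}(x)=\mu_\theta\{x':m_s(x')\le m_s(x)\}$$
is continuous in $x$ and uniformly distributed. Let $I(x)$ be the least $i$ with $u_{\theta,s}(x)\le t_1(\theta)+\dots+t_i(\theta)$. Then $\mu_\theta(I=i)=t_i(\theta)$. Put $f_{\theta,s}(x)=g_{I(x)}(x)$.

3. This family is continuous in $(\theta,s)$. If $(\theta_n,s_n)\to(\theta,s)$, the law of $m_{s_n}$ under $\mu_{\theta_n}$ converges weakly to that of $m_s$ under $\mu_\theta$. The limiting distribution function is continuous, so $u_{\theta_n,s_n}\to u_{\theta,s}$ uniformly.

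For $\mu_\theta$-almost every $x$, no value $u_{\theta,s}(T^jx)$ is 0 or a partial sum of the $t_i(\theta)$. For such $x$, any $x_n\to x$ and any $j$, we have $f_{\theta_n,s_n}(T^jx_n)=f_{\theta,s}(T^jx)$ for large $n$. The extended continuous mapping theorem gives the assertion.

4. The index $I$ changes rarely. For an integer $L\ge2$, let $R_L$ be the set of $x$ such that $\phi(x)\le\phi(T^lx)$ either for all $2\le l\le L$ or for all $-L\le l\le-2$. These sets are closed and decreasing. By ergodicity, $\phi$ equals its essential infimum almost everywhere on their intersection. Hence $\mu_\theta(R_L)\to0$.

Let $s\ge L$. Both $m_s(x)$ and $m_s(Tx)$ are minima over $j$ of $\phi(T^jx)$ plus a penalty, and both penalties vanish for $1-s\le j\le s$. If the minima differ, then for some integer $j\in(-s-1,1-s)\cup(s,s+2)$ the value $\phi(T^jx)$ is smaller than all the values in that middle range. There are at most four such integers, and for this $j$ we have $T^jx\in R_L$. Consequently
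$$\kappa:=\mu_\theta(I\circ T\ne I)\le4\mu_\theta(R_L)\qquad(s\ge L).$$

5. Let $D$ be a clopen event for the pair process, depending on times $1,\dots,k$. Let $D_i$ be the clopen set of $x$ with $(x,g_i[x])\in D$. Then $\mu_\theta^{f_{\theta,s}}(D)$ is within $k\kappa$ of $\sum_i\mu_\theta(D_i\cap\{I=i\})$. By stationarity, this sum is within $j\kappa$ of $\sum_i\mu_\theta(T^{-j}D_i\cap\{I=i\})$. Averaging over $0\le j<N$ gives, for $s\ge L$,
$$\big|\mu_\theta^{f_{\theta,s}}(D)-\lambda_\theta(D)\big|\le4(k+N)\mu_\theta(R_L)+\sum_i\int\big|S_N1_{D_i}-\mu_\theta(D_i)\big|\,d\mu_\theta .$$
Near a given $\theta_0$ the sum can be taken over a fixed finite set of indices. The right side is then upper semicontinuous in $\theta$ and does not involve $s$. It can be made arbitrarily small at $\theta_0$ by choosing $N$ and then $L$ large.

Finitely many events $D$ control $\varrho$ to any given accuracy. So $\varrho(\mu_\theta^{f_{\theta,s}},\lambda_\theta)\le r(\theta)$ on a neighbourhood of $\theta_0$, for all $s$ beyond a fixed bound. Apply (C3) with $\delta=1/s$, and set $f_\theta=f_{\theta,s(\theta)}$. $\square$

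Now let $V=(X,W)$, and let $\nu_\theta$ be laws of $(Y,W)$. Consider the following hypothesis.

**(H)** The families $\mu_\theta,\nu_\theta$ are finely continuous and ergodic, with the same $W$-marginal. Each $\mu_\theta$ is aperiodic, $h(\nu_\theta)\le h(\mu_\theta)$, and $\beta(\nu_\theta)=0$.

A *joining* will mean a stationary law of $(X,W,Y)$ with marginals $\mu_\theta$ and $\nu_\theta$.

**Proposition 3.2.** *Assume (H). Let $\lambda_\theta$ be a weakly continuous family of joinings, and let $r>0$ be continuous. There is a continuous family $f_\theta$ such that $\mu_\theta^{f_\theta}$ is a joining and $\varrho(\mu_\theta^{f_\theta},\lambda_\theta)<r(\theta)$.*

*Proof.* 1. For $(\theta,\lambda)\in\mathcal J$, let $\lambda'$ be the $(Y,W)$-marginal, and put
$$J_k(\lambda)=\sup_l\big[h_\lambda(X^l,W)-h_\lambda(X^l\mid Y^k,W)\big].$$
This is lower semicontinuous on $\mathcal J$. The bracket equals $h_\lambda(Y^k,W)-h_\lambda(Y^k|X^l,W)$, which increases with $l$. So $J_k$ is affine and at most $h_\lambda(Y^k,W)$, with equality when $Y$ is a finite coding of $V$. The function
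$$\Phi(\theta,\lambda)=\varrho(\lambda',\nu_\theta)+\sum_k2^{-k}\big(h_{\nu_\theta}(Y^k,W)-J_k(\lambda)\big)_+$$
is therefore upper semicontinuous, and convex in $\lambda$. The series converges uniformly because its entropies are $O(k)$.

For each continuous $\eta>0$ there is a continuous $\delta>0$ such that
$$\Phi(\theta,\lambda)<\delta(\theta)\quad\text{implies}\quad\bar d_W(\lambda',\nu_\theta)<\eta(\theta). \tag{3.1}$$
Otherwise, by (C3), there are $\theta_n\to\theta_0$ and $\lambda_n$ with $\Phi(\theta_n,\lambda_n)\to0$ and $\bar d_W(\lambda_n',\nu_{\theta_n})\ge\eta(\theta_n)$. Both $\lambda'_n$ and $\nu_{\theta_n}$ then converge finely to $\nu_{\theta_0}$. Lemma 2.1 and (2.2) give $\eta(\theta_0)\le2\beta_\psi(\nu_{\theta_0})$ for every $\psi$, contrary to (H).

2. Let $\mathcal U\subset\mathcal J$ be open with convex fibres, each containing a joining. By Lemma 2.2, every fibre of $\mathcal U\cap\{\Phi<\delta\}$ contains some $\mu_\theta^g$ with $g$ finite. Lemma 3.1 and (3.1) give a continuous family with
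$$\mu_\theta^{f_\theta}\in\mathcal U_\theta,\qquad\bar d_W\big(\mathrm{law}(f_\theta[V],W),\nu_\theta\big)<\eta(\theta). \tag{3.2}$$

3. Put $\eta_m=2^{-m-2}r$. Obtain $f^{(1)}$ from step 2 with $\eta=\eta_1$ and $\mathcal U=\{\varrho(\lambda,\lambda_\theta)<r(\theta)/2\}$. Given $f^{(m)}$, obtain $f^{(m+1)}$ with $\eta=\eta_{m+1}$ and
$$\mathcal U=\big\{(\theta,\lambda):E_\lambda|Y_0-f^{(m)}_\theta(V)|<\eta_m(\theta)\big\}.$$
This set is open by (C1), and its fibres are convex. Each contains a joining: glue the law of $(V,f^{(m)}_\theta[V])$ to the coupling provided by (3.2), over $(f^{(m)}_\theta[V],W)$.

Since $|f_\theta^{(m+1)}-f_\theta^{(m)}|_{\mu_\theta}<\eta_m(\theta)$, the codes converge to a code $f_\theta$. By (2.1), the joint laws converge locally uniformly in $\theta$, so the limiting family is continuous. By (3.2), $\mu_\theta^{f_\theta}$ is a joining. Its distance from $\lambda_\theta$ is at most $3r(\theta)/4$. $\square$

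**Theorem 3.3.** *Assume (H), both as stated and with $X$ and $Y$ exchanged. Suppose there is a weakly continuous family of joinings. Then there is one under which $Y$ is a coding of $(X,W)$ and $X$ is a coding of $(Y,W)$.*

*Proof.* Put
$$a(\lambda)=\inf_gE_\lambda|Y_0-g(X,W)|,\qquad b(\lambda)=\inf_gE_\lambda|X_0-g(Y,W)|,$$
where $g$ ranges over finite codes. Both are weakly upper semicontinuous, and we need both to vanish.

Start with the given family $\lambda^{(0)}$ and $r_0=1$. Proposition 3.2, applied in alternating directions, gives a continuous family of joinings $\lambda^{(m)}$ within $r_{m-1}/2$ of $\lambda^{(m-1)}$. On it $a$ vanishes if $m$ is odd, and $b$ vanishes if $m$ is even. As in (C2), choose a continuous $0<r_m\le r_{m-1}/2$ such that this functional is less than $1/m$ on the closed ball of radius $r_m(\theta)$ about $\lambda^{(m)}_\theta$.

The balls are nested and their radii tend to 0 uniformly. Their common point is a joining, depends continuously on $\theta$, and has $a=b=0$. $\square$

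## 4. Non-B-processes

Let $A$ be finite, and let $\Theta$ be the set of aperiodic ergodic laws $\mu$ on $A^{\mathbb Z}$, with the fine topology. We shall choose continuously a sparse binary coding $W$ of $X$ over which Theorem 3.3 applies. Here $\mathcal J$ consists of pairs $(\mu,\lambda)$ with $\lambda$ a law of $(X,W)$, and $\beta(\lambda)$ is computed with $X$ in the role of $Y$.

We use two known results.

**The relative weak Pinsker theorem** (Austin [1]). *Let $\mathcal W_0$ be a factor of an ergodic system of finite entropy, and let $\eta>0$. There are a factor $\mathcal W\supset\mathcal W_0$ with $h(\mathcal W)<h(\mathcal W_0)+\eta$, and an i.i.d. process independent of $\mathcal W$, which together generate the system.*

**Krieger's theorem in perturbative form** ([6], Theorem 2.7 of the arXiv version). *Consider an aperiodic ergodic system of entropy $h<\log2$ and a two-set partition whose process has entropy $h'$. For any $\eta>0$, the partition can be made a two-set generator by changing it on a set of measure less than $\eta+(h-h')/(\log2-h)$.*

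**Lemma 4.1.** *Let $w_\mu$ be a continuous family of binary codes with $\mu(w_\mu=1)<1/2$. Let $r>0$ be continuous and $\gamma>0$. There is a continuous family $w'_\mu$ with $|w'_\mu-w_\mu|_\mu<r(\mu)$ and $\beta(\mu^{w'_\mu})<\gamma$.*

*Proof.* 1. Fix $\mu$, and let $h'<\log 2$ be the entropy of $w_\mu[X]$. Choose sets $F_n$ with $0<\mu(F_n)\to0$ and $\sum_n H(1_{F_n})<\eta$. Together with $w_\mu$, they generate an aperiodic factor $\mathcal W_0$ of entropy less than $h'+\eta$. Take $\mathcal W$ from Austin's theorem. For small $\eta$, Krieger's theorem gives a binary generator $g$ of $\mathcal W$ with $|g-w_\mu|_\mu<r(\mu)$. We have $\beta(\mu^g)=0$.

Approximate $g$ by a finite code. By (F2) and Lemma 2.1, we obtain a finite code $g$, a simulator $\psi$ and a positive integer $l$ with
$$|g-w_\mu|_\mu+1/l<r(\mu),\qquad\beta_\psi(\mu^g)+1/l<\gamma. \tag{4.1}$$
For fixed $(g,\psi,l)$, these inequalities define an open set of $\mu$, again by (F2) and Lemma 2.1. Enumerate the triples as $(g_i,\psi_i,l_i)$. Take a locally finite partition of unity $(t_i)$ subordinate to these open sets.

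2. We mark the $i$th coding so that it reveals $i$. Suppose $\psi_i$ reads at most $L_i\ge1$ coordinates, and choose distinct integers $n_i>2L_il_i$. Consider the pattern that puts 0 at every multiple of $n_i$ and 1 at the sites $1,\dots,n_i-1$ modulo $n_i^2$. Shift it by an independent uniform phase, and overwrite $g_i[X]$ at its sites. Call the result $W$, and let $\lambda_{i,\mu}$ be the law of $(X,W)$.

This law is weakly continuous in $\mu$ and has $h(W|X)=0$. The longest run of ones in $W$ has length exactly $n_i-1$. The overwritten sites have density less than $2/n_i$. So when $t_i(\mu)>0$, (4.1) shows that $\lambda=\lambda_{i,\mu}$ satisfies
$$\lambda\big(W_0\ne w_\mu(X)\big)<r(\mu),\qquad\beta_{\psi_i}(\lambda)<\gamma .$$

3. Put $\lambda_\mu=\sum_it_i(\mu)\lambda_{i,\mu}$. We claim that $\beta(\lambda_\mu)<\gamma$. By taking a product of the sets $Q$, we may assume that the finitely many simulators involved use the same one. Mix the optimal triples with weights $t_i(\mu)$. In the mixture, $U$ is still i.i.d. and independent of $W$. The index $i$ is a function of $W$, so a finite code of $W$ recovers it with arbitrarily small error probability. Using $\psi_i$ when this code returns $i$ proves the claim.

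4. By affinity, $h_{\lambda_\mu}(W|X)=0$. Hence (F2), Lemma 2.1 and (C1) show that
$$\big\{(\mu,\lambda)\in\mathcal J:\ \lambda(W_0\ne w_\mu(X))<r(\mu),\ \beta(\lambda)<\gamma\big\}$$
is a neighbourhood of every $(\mu,\lambda_\mu)$. By (C2), it contains a set $\{\varrho(\lambda,\lambda_\mu)<r'(\mu)\}$ with $r'>0$ continuous. This set is open with convex fibres. The first part of Lemma 2.2 shows that Lemma 3.1 applies to it, and gives $w'$. $\square$

For $0\le t\le\log|A|$, let $p(t)$ be the probability vector of entropy $t$ on the segment from a fixed point mass on $A$ to the uniform vector. It is continuous in $t$.

**Theorem 4.2.** *For $0<\varepsilon<1/2$ there is a continuous family of codes $e_\mu$, $\mu\in\Theta$, with the following properties. If $(Z,W)=e_\mu[X]$, then $X$ is a coding of $(Z,W)$, $Z$ is $A$-valued, i.i.d. and independent of $W$, and $W$ is binary with $\Pr(W_0=1)<\varepsilon$.*

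*Proof.* 1. Start with $w^{(0)}=0$ and $r_0=\varepsilon/2$. Lemma 4.1 gives $w^{(m)}$ within $r_{m-1}/2$ of $w^{(m-1)}$, with $\beta<1/m$. By (F2), Lemma 2.1, (C2) and (2.1), there is a continuous $0<r_m\le r_{m-1}/2$ such that
$$|g-w_\mu^{(m)}|_\mu\le r_m(\mu)\quad\text{implies}\quad\beta(\mu^g)<1/m .$$
These balls of codes are nested. In particular the density of ones never exceeds $\varepsilon/2$, so the induction continues. The limit is a continuous family $w_\mu$ with $\mu(w_\mu=1)<\varepsilon$ and $\beta(\mu^{w_\mu})=0$.

2. Let $W=w_\mu[X]$. By (F2) and (F1), the laws of $(X,W)$ and of $W$ are finely continuous. Let $\nu_\mu$ be the law of $(Z,W)$, with $Z$ i.i.d. of marginal $p(h(X|W))$ and independent of $W$. This family is finely continuous and ergodic, with $h(\nu_\mu)=h(\mu)$ and $\beta(\nu_\mu)=0$.

Each $\nu_\mu$ is aperiodic. If not, then $W$ is periodic and $h(X,W)=0$. In any stationary coupling, an i.i.d. process is independent of a process of zero entropy. Conditioning on $U$ in the definition of $\beta(\mu^{w_\mu})=0$, we find that $X_0$ is a function of $W$. This contradicts the aperiodicity of $X$.

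3. Thus (H) holds in both directions. Taking $Z$ independent of $(X,W)$ gives a continuous family of joinings. Apply Theorem 3.3, and recall that $W$ is a coding of $X$. $\square$

## 5. From samples to codes

**Lemma 5.1.** *Let $\Theta$ be a nonempty set of ergodic laws on $A^{\mathbb Z}$. There are maps $(\xi_1,\dots,\xi_n)\mapsto\theta_n\in\Theta$, each reading finitely many digits, such that $\theta_n\to\mu$ finely, $\mu$-almost surely, for every $\mu\in\Theta$.*

*Proof.* Section 2 of [15] gives an entropy estimator that converges almost surely for every finite-valued ergodic process. Let $\hat h_{n,k}$ be its value on $(\xi^k_1,\dots,\xi^k_n)$. Let $\pi_n$ be the stationary law obtained by repeating $(\xi_1^n,\dots,\xi_n^n)$ periodically. Among the first $n$ terms of a finely dense sequence in $\Theta$, choose the first minimizer of
$$\varrho(\pi_n,\theta)+\sum_{k\le n}2^{-k}\min\big\{1,|\hat h_{n,k}-h_\theta(X^k)|\big\}.$$
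Almost surely $\pi_n\to\mu$ weakly and $\hat h_{n,k}\to h_\mu(X^k)$ for every $k$. By density the minimum then tends to 0, and so $\theta_n\to\mu$ finely. $\square$

The next lemma turns convergent joint laws into convergent codes. The estimated joint law may depend on the very sequence being coded. This is what allows the encoders to be fixed in advance.

**Lemma 5.2.** *Let $B$ be finite. There are rules $\Gamma_n$ that turn a locally constant map $\Lambda$, from $A^{\mathbb Z}$ to stationary laws on $(A\times B)^{\mathbb Z}$, into a finite code $\Gamma_n(\Lambda):A^{\mathbb Z}\to B$, with the following property. Let $\mu$ be ergodic, let $f$ be a code, and let stationary laws $\rho_n$ converge weakly to $\mu$. Suppose that*
$$\rho_n\{x:\varrho(\Lambda_n(x),\mu^f)>\delta\}\to0\quad\text{for every }\delta>0.$$
*Then $f_n=\Gamma_n(\Lambda_n)$ satisfies*
$$\limsup_n\rho_n(f_n\ne g)\le\mu(f\ne g)\quad\text{for every finite code }g. \tag{5.1}$$
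*In particular, if $\rho_n=\mu$, then $\mu(f_n\ne f)\to0$.*

*Proof.* 1. We first define the rule. Enumerate the finite codes as $g_i$. Put $c_m=2^{-m-4}$ and
$$a_{m,i}(\lambda)=2^{-i}\big(c_m-\lambda(Y_0\ne g_i(X))\big)_+ .$$
Let $F_{m,n}(x)$ be the first letter $b$ maximizing the vote $\sum_{i\le n}a_{m,i}(\Lambda(x))\,1[g_i(x)=b]$.

Let $\Delta_{m,n}=\{F_{m,n}\ne F_{m+1,n}\}$, and put
$$\Delta'_{m,n}=\Delta_{m,n}\cap\{S_n1_{\Delta_{m,n}}\le2^{-m}\}.$$
Any $n$ consecutive points of an orbit include at most $2^{-m}n$ points of $\Delta'_{m,n}$, as one sees by looking at the first of them that lies in this set. Hence
$$\rho(\Delta'_{m,n})\le2^{-m}\quad\text{for every stationary }\rho. \tag{5.2}$$
Let $m(x)$ be the least $m\le n$ with $x\in\Delta_{m,n}\setminus\Delta'_{m,n}$, or $n+1$ if there is none. Define $\Gamma_n(\Lambda)(x)=F_{m(x),n}(x)$. This is a finite code.

2. Fix $m$. The weights $a_{m,i}(\mu^f)$ are not all zero. Let $v_m(x,b)$ be the fraction of their total carried by the indices with $g_i(x)=b$. It is continuous in $x$, and
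$$\int\big(1-v_m(x,f(x))\big)\,d\mu\le c_m .$$
So $v_m(x,f(x))>2/3$ outside a set of measure at most $3c_m$. The closed set $\{\max_bv_m(\cdot,b)\le2/3\}$ is therefore contained in a clopen set $N_m$ of measure at most $4c_m$. Off $N_m$, let $G_m(x)$ be the letter with $v_m>2/3$. Make $G_m$ constant on $N_m$. Then $G_m$ is a finite code and
$$\mu\big(N_m\cup\{G_m\ne f\}\big)\le7c_m. \tag{5.3}$$

The weights depend continuously on $\lambda$ in $\ell^1$. Thus $F_{m,n}(x)=G_m(x)$ whenever $x\notin N_m$, $n$ is large, and $\Lambda_n(x)$ lies in a suitable fixed neighbourhood of $\mu^f$. It follows that
$$\rho_n\big(\{F_{m,n}\ne G_m\}\setminus N_m\big)\to0. \tag{5.4}$$

3. The clopen set $D=N_m\cup N_{m+1}\cup\{G_m\ne G_{m+1}\}$ has $\mu(D)\le7c_m+7c_{m+1}<2^{-m}$. By (5.4), $\rho_n(\Delta_{m,n}\setminus D)\to0$. Splitting a long average into averages of length $N$ gives
$$\limsup_n\int|S_n1_D-\mu(D)|\,d\rho_n\le\int|S_N1_D-\mu(D)|\,d\mu .$$
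The right side tends to 0 as $N\to\infty$. Since also $S_n1_{\Delta_{m,n}\setminus D}\to0$ in $L^1(\rho_n)$, we get
$$\rho_n(\Delta_{m,n}\setminus\Delta'_{m,n})\le\rho_n\big(S_n1_{\Delta_{m,n}}>2^{-m}\big)\to0. \tag{5.5}$$

4. For fixed $k\le n$, the definition of $m(x)$ gives
$$\{f_n\ne F_{k,n}\}\subset\bigcup_{m<k}(\Delta_{m,n}\setminus\Delta'_{m,n})\ \cup\bigcup_{k\le m\le n}\Delta'_{m,n}.$$
By (5.2)–(5.5),
$$\limsup_n\rho_n(f_n\ne g)\le2^{1-k}+\mu\big(N_k\cup\{G_k\ne g\}\big)\le2^{1-k}+7c_k+\mu(f\ne g).$$
Let $k\to\infty$. The last assertion follows by approximating $f$ with $g$. $\square$

*Proof of Theorems 1, 2, 3 and 5.* 1. In each case let $\Theta$ be the class of laws in the theorem, with the fine topology. We first choose $e=e_\mu$ so that $\lambda_\mu=\mu^{e_\mu}$ is weakly continuous. For Theorem 2 this is Theorem 4.2.

For Theorems 1 and 3, take $W$ constant and $\nu_\mu=p(h(\mu))^{\mathbb Z}$. On the open set $\{h(\mu)>0\}$, start from the product joinings. Apply Theorem 3.3 for Theorem 1, using $\beta(\mu)=0$ for B-processes. Apply Proposition 3.2 for Theorem 3.

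If $h(\mu)=0$, then $\nu_\mu$ is a point mass, and we let $\lambda_\mu$ be the unique joining. Continuity holds at such $\mu$ because weak limits of joinings are joinings. A B-process of zero entropy is constant, so in Theorem 1 this joining is again an isomorphism. We now have the continuity in Theorem 5 and the structural properties of $e$ and $d$.

2. Take $\theta_n$ from Lemma 5.1, and define
$$e_n=\Gamma_n\big(x\mapsto\lambda_{\theta_n(x_1,\dots,x_n)}\big).$$
This finite code does not depend on $\mu$. Lemma 5.2 with $\rho_n=\mu$ gives $\mu(e_n\ne e_\mu)\to0$. This proves (ii) and Theorem 3.

3. For Theorems 1 and 2, let $\lambda^*_\mu$ be $\lambda_\mu$ with the two processes exchanged. Thus $\lambda_\mu^*=\nu^d$, where $\nu$ is the ergodic law of $e[X]$. Given the sample, compute $\theta_n=\theta_n(\xi_1,\dots,\xi_n)$. Let $p_n$ be the law of $Z_0$ under $\lambda_{\theta_n}$, and let $d_n$ be $\Gamma_n$ applied to the constant map $\lambda^*_{\theta_n}$. Almost surely $\lambda^*_{\theta_n}\to\nu^d$. Lemma 5.2 with $\rho_n=\nu$ gives (iii).

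4. Let $\rho_n$ be the law of $Z^{(n)}$ in Theorem 1, or of $(Z^{(n)},W)$ in Theorem 2. Let $g$ be a finite code reading $L$ coordinates. Couple $Z^{(n)}$ with $Z$ maximally at each site, independently of $W$. The distance in (iv) is then at most
$$\rho_n(d_n\ne g)+L\|p_n-p\|_{TV}+\nu(g\ne d).$$
By (5.1), its upper limit is at most $2\nu(g\ne d)$, which can be made arbitrarily small. $\square$

*Proof of Theorem 4.* 1. Let $O_1,O_2,\dots$ be a base of open sets for $M$, and put $\iota(y)=(1_{O_j}(y))_j\in K$. This is a Borel injection, so its inverse on its image is Borel. Applied letter by letter, it turns $X$ into a $K$-valued B-process of the same entropy.

Let $\Theta$ consist of the laws of $K$-valued B-processes of entropy at most $h_0$ in case (a), and exactly $h_0$ in case (b). Take $\mu_\theta$ to be the fixed law of $Z$, $\nu_\theta=\theta$, and $W$ constant. Start from the product joinings. Proposition 3.2 in case (a), or Theorem 3.3 in case (b), gives a continuous family $f_\theta$ such that $f_\theta[Z]$ has law $\theta$. In case (b) each $f_\theta$ is an isomorphism. For the true $\theta$, put $d=\iota^{-1}\circ f_\theta$, which is defined almost everywhere.

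2. Apply Lemma 5.1 to the observations $\iota(\xi_j)$. Then apply Lemma 5.2, as in step 3 above, to each of the first $n$ output digits. We get finite codes into $\{0,1\}^n$ such that, for almost every sample, each fixed digit converges in probability to the corresponding digit of $f_\theta(Z)$.

For each binary word that begins some $\iota(y)$, fix such a point $y$. Define $d_n$ by taking the point attached to the longest initial segment of the output that is a word of this kind. If the output agrees with $\iota(d(z))$ in its first $k$ digits, then $d_n(z)$ lies in every $O_j$, $j\le k$, that contains $d(z)$. Hence $d_n(Z)\to d(Z)$ in probability. $\square$

## 6. Concluding remarks

1. The remainder in Theorem 2 cannot be required to have zero entropy. For a K-process it would then be constant, making the process Bernoulli. There are K-processes that are not Bernoulli [14].

2. For $|A|$ large enough to carry the examples of [14], no scheme can guess the law of $W$ in $\bar d$ for all $X$ in Theorem 2. If one could, we would use the guessed law to form $\rho_n$ in step 4 of the proof, and so guess every aperiodic ergodic $X$ in $\bar d$. But a scheme on a finite alphabet has only countably many outputs, while uncountably many of these processes lie a fixed distance apart ([15], Section 1.7). The same argument shows that the law of the sparse process $W$ is all that is missing for a $\bar d$-reconstruction of $X$.

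3. The codes converge in probability, and no rate is asserted. The schemes use partitions of unity, and I make no claim about computability. The continuous-time theorem of [15] and its quantitative robustness to corrupted samples are not treated here.
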